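\documentclass[a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{An open-loop control that asymptotically minimizes the epidemic peak when the date of the outbreak is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the minimization of the epidemic peak under an $L^1$ budget $Q$, in the SIR model and in its extensions with several infected stages, such as SEIR. The parameters are known, but interventions are scheduled in advance, and the date of a sufficiently small initial outbreak is only known to lie in a window of length $\Delta$. For large $Q$ and small $\Delta/Q$, we prove that the lowest peak that can be guaranteed is of order $1/Q+(\Delta/Q)^2$. It is asymptotically equal to the optimal peak under full information if and only if $\Delta=o(\sqrt Q)$. The same holds when the duration of the intervention is constrained instead of its budget. The strategy first synchronizes all the possible epidemics, without any measurement, and then follows a singular arc.
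\end{abstract}

\section{Introduction}

In the SIR model of Kermack and McKendrick \cite{KM}, the best way to lower the epidemic peak by reducing contacts is now well understood, provided that the state of the epidemic is known. Morris et al.~\cite{Morris} have solved the problem for interventions of given duration. Molina and Rapaport \cite{MR} have solved it for a given $L^1$ budget $Q$. Their ``null-singular-null'' (NSN) feedback holds the prevalence constant until herd immunity, and it divides the uncontrolled peak by $1+\gamma Q$, where $\gamma$ is the recovery rate. The same structure appears when the budget is minimized under a capacity constraint \cite{Miclo,AFG,FG,GR}, and for other planar dynamics \cite{MR2}.

The main objection to these solutions was raised in \cite{Morris}. They start during a phase of exponential growth, so that an error of a few days can cancel most of their benefit, and the authors argue that this fragility is a fundamental feature of epidemic control. Some timing error is unavoidable even with known parameters, since the first random infections shift the whole epidemic curve \cite{BR}. The usual remedy is to rely on measurements \cite{DiLauro,Kohler,She}, and the robustness of the NSN strategy discussed in \cite{MR} also requires observing the prevalence. To our knowledge, the best performance that can be guaranteed under mistiming \emph{without} measurements has not been determined.

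The present work addresses this question for large budgets. We assume that the parameters are known, and that a small outbreak starts at an unknown date in a window of length $\Delta$. When $\Delta/Q$ is small, we show that the lowest guaranteed peak is of order
\[
\frac1Q+\Big(\frac{\Delta}{Q}\Big)^2 .
\]
Our main result is that mistiming has \emph{no cost at the leading order} exactly when $\Delta=o(\sqrt Q)$. One calendar of interventions, fixed in advance, then does asymptotically as well as the best feedback, for all dates at once, although the initial prevalence is only known up to a factor that is exponential in $\Delta$. This calendar needs no full lockdown, and it is also asymptotically optimal for the duration criterion of \cite{Morris}. We prove these results for a homogeneous population with any finite number of latent and infectious stages.

Steering a continuum of initial conditions with one input is a problem of ensemble control (see for instance \cite{AS}). Here it is combined with a maximum cost, and the planar comparison argument of \cite{MR} is not available. The mechanism we use is that an early epidemic consumes more susceptibles than a late one, and afterwards grows more slowly. Morris et al.~noticed that pre-scheduled interventions partly correct their own timing errors. We show that the correction can be made asymptotically complete. Near the immunity threshold, the logarithm of the prevalence moves like a particle pushed by an exponential wall (a Toda potential \cite{Toda}), and the control sets the position of the wall. We focus the particles with a wall that follows a square root law. This is a time-reversed and soft version of the hard wall used in \cite{SMR} to stop particles of arbitrary velocities. We remove the remaining dispersion by iterating a Ricker map \cite{Ricker}.

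Section \ref{secDef} presents the model and the problem. In Section \ref{secSync}, we construct the synchronizing strategy and establish its properties. Section \ref{secOpt} gives a lower bound valid for all controls, followed by the main result. Section \ref{secDisc} contains an illustration and discusses the scope of the results.

\section{Definitions and problem statement}
\label{secDef}

We consider the model
\begin{equation}
\label{model}
\left\{\begin{array}{l}
\dot S=-\beta SI(1-u)\\
\dot x=\beta SI(1-u)\,p-Vx
\end{array}\right.
\qquad\mbox{with } I:=b\cdot x .
\end{equation}
Here $S$ is the proportion of susceptible individuals, $x\in\mathbb R^n_+$ gathers the infected stages, $I$ is the infectious prevalence and $u\in[0,1]$ is the reduction of transmission. The SIR model corresponds to $n=1$, $p=b=1$, $V=\gamma$. The SEIR model corresponds to $x=(E,I)$, $p=(1,0)$, $b=(0,1)$ and a lower triangular matrix $V$.

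\begin{assum}
\label{A1}
One has $\beta>0$, and the vectors $p$, $b$ are non-negative. The off-diagonal entries of $V$ are non-positive, and its eigenvalues have positive real parts. All the entries of $V^{-1}p$ and of $b^\top V^{-1}$ are positive.
\end{assum}

The last condition says that every stage can be reached and can lead to an infectious stage. We define the mean infectious period $1/\gamma$ and the \emph{immunity threshold} $S_h$ by
\[
\frac1\gamma:=b\cdot V^{-1}p,\qquad S_h:=\frac\gamma\beta .
\]
Let $S_0$ be the proportion of susceptibles before the outbreak.

\begin{assum}
\label{A2}
$S_h<S_0\le1$.
\end{assum}

As is classical for staged models (see \cite{Feng}), we use the weighted prevalence
\[
N:=\nu\cdot x,\qquad \nu^\top:=\gamma\, b^\top V^{-1}.
\]
It equals $I$ in the SIR model and $E+I$ in the SEIR model. It satisfies $\dot N=\beta SI(1-u)-\gamma I$. With the notation
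\[
\Phi(S,s):=S-s-s\log\frac Ss\ \ge0,\qquad I_h:=\Phi(S_0,S_h),
\]
one has, for any control,
\begin{equation}
\label{identities}
\frac{d}{dt}\big(N+\Phi(S,S_h)\big)=-\gamma uI,\qquad \frac d{dt}(S+N)=-\gamma I .
\end{equation}

The matrix $\beta S_0pb^\top-V$ is irreducible, with non-negative off-diagonal entries. Let $r$ be its Perron eigenvalue, and let $\xi$, $\omega$ be positive right and left eigenvectors, with $\nu\cdot\xi=1$. The number $r=(\beta S_0-\gamma)\,b\cdot\xi>0$ is the initial growth rate of the epidemic.

A \emph{calendar} is a measurable function $u:\mathbb R\to[0,1]$ that vanishes for $t<0$. Its \emph{budget} is $\int u\,dt$. Its \emph{duration} $D(u)$ is the length of the smallest interval outside which it vanishes almost everywhere. Given $\Delta\ge0$ and a seed size $\eta>0$, the \emph{scenario} $\delta\in[0,\Delta]$ is the solution of \eqref{model} such that
\[
S(-\delta)=S_0,\qquad x(-\delta)=\eta\,\xi .
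\]
The same calendar is applied in every scenario. Equivalently, the epidemic is fixed and the whole calendar is shifted by an unknown delay, as for the time-tuned interventions of \cite{Morris}. Our problem is
\begin{equation}
\label{pb}
P^\star(Q,\Delta):=\inf_{\int u\,dt\,\le\,Q}\ \ \sup_{\delta\in[0,\Delta]}\ \ \sup_{t\ge-\delta}\ I(t).
\end{equation}

\begin{rem}
The dynamics being deterministic, the case $\Delta=0$ is that of full information. For the SIR model, the result of \cite{MR} reads $P^\star(Q,0)=\max\big(\eta,(I_h+\eta)/(1+\gamma Q)\big)$.
\end{rem}

We shall first work with the dual formulation. A calendar is \emph{$\bar I$-safe} if $I\le\bar I$ at all times in every scenario. We denote by $Q^\star(\bar I,\Delta)$ and $D^\star(\bar I,\Delta)$ the infima of the budget and of the duration over $\bar I$-safe calendars. We suppose that even the earliest outbreak is still small at time $0$.

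\begin{assum}
\label{A3}
$\eta\,e^{r\Delta}\le\bar I^{\,2}$.
\end{assum}

Unless otherwise stated, the positive constants $c$, $C$, the constants in $O(\cdot)$ and the meaning of ``$\bar I$ small'' depend only on $(\beta,V,p,b,S_0)$. In particular, they are uniform in $\Delta$, $\eta$ and $\delta$.

\section{The synchronizing strategy}
\label{secSync}

We describe a control by the immunity threshold $s$ that it enforces, and we denote by $1+m$ the effective reproduction number:
\[
s:=\frac{S_h}{1-u}\in[S_h,+\infty],\qquad m:=\frac Ss-1 .
\]
Let $\bar x:=V^{-1}p/(\nu\cdot V^{-1}p)$ and $\theta:=b\cdot\bar x$, and define $d(t)$ by
\[
I=\theta N(1+d).
\]
In the SIR model, $\theta=1$ and $d=0$. In general, $d$ becomes small when $m$ stays small.

\begin{lem}
\label{lemProfile}
There exists $\lambda>0$ such that, for any control, any scenario and any $t\ge t'\ge-\delta$,
\[
|d(t)|\le C\Big(e^{-\lambda(t-t')}+\sup_{[t',t]}|m|\Big).
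\]
\end{lem}

\begin{proof}
The matrix $A:=\gamma pb^\top-V$ is irreducible with non-negative off-diagonal entries, and $A\bar x=0$, $\nu^\top A=0$. By the Perron--Frobenius Theorem, $e^{tA}$ decays exponentially on the hyperplane $\nu^\perp$. The vector $\pi:=x/N-\bar x$ belongs to this hyperplane and satisfies
\[
\dot\pi=A\pi+\gamma\,m\,\frac IN\Big(p-\frac xN\Big).
\]
Since $x/N$ is bounded and $d=b\cdot\pi/\theta$, the variation of constants formula gives the result.
\end{proof}

From now on, we choose the time unit so that $\gamma\theta=1$, which only affects the constants. Then
\begin{equation}
\label{reduced}
\frac d{dt}\log N=m(1+d),\qquad \dot S=-(1+m)(1+d)N .
\end{equation}
Define $t_0\ge0$ by $\eta e^{r(t_0+\Delta)}=\bar I^{\,2}$, and let $t_1:=t_0+\lambda^{-1}\log(1/\bar I)$.

\begin{defi}
Let $v\in[\bar I^{3/5},\bar I^{1/2}]$, $\rho>0$, $t_2\ge t_1$, and let $\sigma(\cdot)$ be a bounded measurable function. The associated \emph{synchronizing strategy} is the calendar made of four phases:
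\begin{enumerate}
\item $u=0$ for $t<t_0$ (no intervention),
\item $s=S_0$ on $[t_0,t_1)$ (the growth is stopped),
\item $S_0/s(t)=1+v\,\sigma\big(v(t-t_1)\big)$ on $[t_1,t_2)$ (synchronization),
\item $s(t)=\max\big(S_0-\rho(t-t_2),S_h\big)$ for $t\ge t_2$ (singular arc, then no intervention).
\end{enumerate}
\end{defi}

In phase 3, one has $u=1-(1+v\sigma)S_h/S_0$, which lies in $(0,1)$ when $v\sup|\sigma|$ is small. Phase 4 is the singular arc of \cite{MR}, written in open loop. Its budget and its duration are
\begin{equation}
\label{arccost}
\frac1\rho\int_{S_h}^{S_0}\Big(1-\frac{S_h}s\Big)ds=\frac{I_h}\rho
\qquad\mbox{and}\qquad \frac{S_0-S_h}\rho .
\end{equation}
To study phase 3, we use the variables
\[
\tau:=v(t-t_1),\qquad X:=\frac{S_0-S}{vS_0},\qquad Y:=\log\frac N{v^2S_0},
\]
and a prime denotes the derivative with respect to $\tau$. We also set
\[
\Lambda:=r\Delta+3\log(1/\bar I).
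\]

\begin{lem}
\label{lemStart}
For $\bar I$ small, every scenario satisfies $N\le\bar I^{\,2}$ up to time $t_1$, $|m|\le v$ on $[t_0,t_1)$, and
\begin{equation}
\label{init}
0\le X(0)\le v,\qquad -\Lambda\le Y(0)\le\log v .
\end{equation}
During phase 3, as long as $|\sigma|$ and $X$ have remained below a number $M$, one has $m=O(v)$ and
\begin{equation}
\label{perturbed}
Y'=\sigma-X+O(v),\qquad X'=e^Y\big(1+O(v)\big),
\end{equation}
with constants that also depend on $M$.
\end{lem}

\begin{proof}
In phase 1, comparison with the linearized system gives $x\le\eta e^{r(t+\delta)}\xi$. Hence $N\le\bar I^{\,2}$ and $S_0-S\le C\eta e^{r(t+\delta)}$. Moreover $\frac d{dt}\log(\omega\cdot x)\ge r-C(S_0-S)$, which yields $N(t_0)\ge c\,\bar I^{\,2}e^{-r\Delta}$.

In phase 2, one has $m\le0$, so $N$ does not increase. Therefore $|m|=(S_0-S)/S_0\le C\bar I^{\,2}\log(1/\bar I)$, and $\log N$ decreases by at most $1$. As $v\ge\bar I^{3/5}$, we obtain \eqref{init}.

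In phase 3, one has $m=v(\sigma-X-v\sigma X)=O(v)$. Lemma \ref{lemProfile} with $t'=t_0$ gives $d=O(\bar I+v)=O(v)$, and \eqref{perturbed} follows from \eqref{reduced}.
\end{proof}

The values of $Y(0)$ can be spread over a length of order $\Lambda$. The first part of phase 3 focuses them.

\begin{prop}
\label{propFocus}
Let $T:=1000\,\Lambda$. There is a constant $K_1\ge1$ with the following property. For $\bar I$ small and any $v\in[\bar I^{3/5},\bar I^{1/2}]$, there exists $\sigma:[0,T]\to[0,10]$ such that every scenario satisfies $X\le4$ and $Y\le0$ on $[0,T]$, and
\[
-K_1(1+vT)\le Y(T)\le0 .
\]
\end{prop}

\begin{proof}
We take
\[
\sigma(\tau):=\begin{cases}
(1-\tau/T)^{-1/2}, & \tau\in[0,3\Lambda]\\
0, & \tau\in(3\Lambda,T_1]\\
10, & \tau\in(T_1,T]
\end{cases}
\]
where $T_1\in(3\Lambda,T)$ will be chosen in Step 3. We use \eqref{perturbed} with $M=10$. Let
\[
W(\tau):=2T-\int_0^\tau\sigma,\qquad f:=Y+W-(T-\tau)X .
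\]
Thus $f$ is the prediction of $Y(T)+W(T)$ obtained by freezing $X$. It satisfies
\begin{equation}
\label{fprime}
f'=-(T-\tau)X'+O(v).
\end{equation}

\medskip
\noindent\emph{Step 1: each scenario makes one wave on $[0,3\Lambda]$.}
On this interval, $1\le\sigma\le1.002$ and $0\le\sigma'\le1/T$. The function $H:=e^Y+\frac12(\sigma-X)^2$ satisfies
\[
H(0)=\tfrac12+O(v),\qquad H'=(\sigma-X)\sigma'+O(v)e^Y .
\]
As long as $X\le3$, one has $|\sigma-X|\le2$ and $\int_0^\tau e^Y\le4$, so $|H-\frac12|\le0.01$ for $\bar I$ small. This in turn gives $X\le2.1$ and $Y<0$. These bounds therefore hold on the whole of $[0,3\Lambda]$.

The difference $\sigma-X$ starts above $\frac12$. When $|\sigma-X|\le\frac12$, one has $e^Y\ge0.365$, and thus $(\sigma-X)'\le-\frac13$. So $\sigma-X$ crosses $[-\frac12,\frac12]$ at most once, downwards, in a time at most $3$. Before the crossing $Y'\ge0.4$, and after it $Y'\le-0.4$. Since $Y(0)\ge-\Lambda$ and $Y<0$, the crossing starts at some time $\tau_\delta\le2.5\Lambda$. It follows that $Y(\tau)\le2-0.4|\tau-\tau_\delta|$ on $[0,3\Lambda]$. As $\Lambda$ is large, we get
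\begin{equation}
\label{wave}
\int_0^{3\Lambda}(1+|Y|)e^Y\,d\tau\le C,\qquad e^{Y(3\Lambda)}\le Ce^{-\Lambda/5},\qquad \tfrac32\le X(3\Lambda)\le2.1 .
\end{equation}

\medskip
\noindent\emph{Step 2: all the scenarios then aim at the same point.}
On $[0,3\Lambda]$, the choice of $\sigma$ gives exactly $W=2(T-\tau)\sigma$. Consider
\[
G:=Xf-2(T-\tau)e^Y .
\]
From \eqref{perturbed} and \eqref{fprime},
\begin{align*}
G'&=X'\big(Y+2(T-\tau)(\sigma-X)\big)+2e^Y-2(T-\tau)e^YY'+O(v)\\
&=(Y+2)e^Y+O\big(v(T+|Y|)\big)e^Y+O(v).
\end{align*}
The terms of order $Te^Y$ have cancelled. By \eqref{init}, $G(0)=O(vT)$. The first bound in \eqref{wave} then gives $G(3\Lambda)=O(1+vT)$, and the two others give
\[
f(3\Lambda)=O(1+vT)
\]
in every scenario.

\medskip
\noindent\emph{Step 3: the scenarios meet at time $T$.}
On $[3\Lambda,T_1]$, one has $Y'\le-1$ as long as $X\le4$. Hence $X$ increases by $O(e^{-\Lambda/5})$ and stays below $3$. By \eqref{fprime}, we still have $f=O(1+vT)$ on this interval.

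On $[T_1,T]$, one has $f'\le Cv$ as long as $X\le4$. So there is a constant $K_0$, independent of $T_1$, such that $f\le K_0(1+vT)$ as long as $X\le4$. We now choose $T_1$ so that
\[
W(T)=K_0(1+vT).
\]
This is possible for $\bar I$ small, because $W(3\Lambda)\in(T,2T)$ and $K_0(1+vT)<T$. On $[T_1,T]$, as long as $X\le4$, we then have
\[
Y=f-W(T)-(10-X)(T-\tau)\le-6(T-\tau).
\]
Consequently, $X$ increases by less than $1/5$ and never reaches $4$. Moreover $\int_{T_1}^T(T-\tau)X'\,d\tau=O(1)$. By \eqref{fprime}, $f(T)=O(1+vT)$, and so $Y(T)=f(T)-W(T)=O(1+vT)$.
\end{proof}

When $vT\le1$, the dispersion of $Y$ is now bounded by a constant. The second part of phase 3 makes it arbitrarily small. It takes place on a bounded interval of $\tau$, so it is enough to study the limit system
\begin{equation}
\label{limit}
Y'=\sigma-X,\qquad X'=e^Y .
\end{equation}

\begin{lem}
\label{lemRicker}
Let $\ell,\epsilon>0$. For every $B$ large enough, there exists a piecewise constant function $\sigma$ on an interval $[0,T_*]$ such that every solution of \eqref{limit} starting in $\{0\le X\le4,\ -\ell\le Y\le0\}$ satisfies
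\[
\max_{[0,T_*]}Y<\log B+\epsilon,\qquad Y(T_*)>\log B-\epsilon,\qquad X(T_*)^2<\epsilon B .
\]
\end{lem}

\begin{proof}
Applying $\sigma=jh$ during a time $1/j$ tends, as $j\to+\infty$, to the jump $(X,Y)\mapsto(X,Y+h)$. The convergence is uniform on compact sets, and $Y$ stays between its two end values up to $o(1)$. Since the required inequalities are strict, we may therefore use finitely many jumps, common to all solutions.

Consider a compact set of states with $X\ge0$ and $Y=a\in[-\ell,0]$. For a large number $K$, we perform two operations (the constants below depend on the compact set).
\begin{itemize}
\item We jump by $3\log K$ and apply $\sigma=0$ during a time $K^{-2}$. Then $e^Y\le K^3$ and $X=O(K)$, so $Y$ varies by $O(1/K)$. At the end, $X=Ke^a+O(1)$.
\item We jump by $-3\log K$ and apply $\sigma=0$ during a time $1/K$. Then $Y\le0$, so $X$ varies by at most $1/K$. At the end,
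\[
Y=a-e^a+O(1/K).
\]
\end{itemize}
In the variable $e^Y$, this is the Ricker map $y\mapsto ye^{-y}$. The function $a\mapsto a-e^a$ is increasing on $[-\ell,0]$, and its range has length $\ell-(1-e^{-\ell})$. For $K$ large, one more jump thus leads to a compact set of states with $Y\in[-\ell_1,0]$, where $\ell_1:=\ell-\frac12(1-e^{-\ell})$.

After finitely many such steps, $Y\in[-\epsilon/2,0]$. Up to this point, $X$ and $Y$ are bounded independently of $B$. A last jump by $\log B$ gives the result for $B$ large enough.
\end{proof}

It remains to check that the singular arc, which is very long, does not amplify the remaining errors. We use the Volterra function, which is classical for endemic models \cite{KW}, with a moving equilibrium:
\[
{\cal E}:=N-\rho-\rho\log\frac N\rho+\Phi(S,s).
\]

\begin{lem}
\label{lemArc}
In phase 4, every scenario satisfies
\[
N+c\,m^2\le N+\Phi(S,s)\le\Big(\sqrt\rho+C\sqrt{{\cal E}(t_2)}+C\rho\Big)^2,\qquad t\ge t_2 .
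\]
\end{lem}

\begin{proof}
One has $\Phi(S,s)=s\,(m-\log(1+m))\ge c\,m^2$, because $s\ge S_h$ and $m$ is bounded. In particular, $|m|\le C\sqrt{\cal E}$. While $\dot s=-\rho$, equations \eqref{reduced} give
\[
\dot{\cal E}=-\rho\,m(1+d)+\rho\log(1+m)\le\rho\,|m|\,|d| .
\]
Let ${\cal E}^*(t):=\max_{[t_2,t]}{\cal E}$. Lemma \ref{lemProfile} with $t'=t_2$ yields
\[
{\cal E}^*(t)\le{\cal E}(t_2)+C\rho\sqrt{{\cal E}^*(t)}+C\rho\int_{t_2}^t{\cal E}^* .
\]
The middle term is at most $\frac12{\cal E}^*(t)+C\rho^2$, and the arc lasts $(S_0-S_h)/\rho$. By Gronwall's Lemma, ${\cal E}\le C({\cal E}(t_2)+\rho^2)$ along the arc.

Let $U:=N+\Phi(S,s)\ge N$. From $\log y\le2(\sqrt y-1)$, we get
\[
\big(\sqrt U-\sqrt\rho\big)^2\le U-\rho-\rho\log\frac U\rho\le{\cal E},
\]
which proves the bound along the arc. After the arc, $u=0$ and $U$ is constant by \eqref{identities}.
\end{proof}

\section{Asymptotically optimal strategy}
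\label{secOpt}

We begin with a lower bound, in which the cost of mistiming adds to the cost under full information.

\begin{prop}
\label{propLower}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, and for $\bar I$ small, every $\bar I$-safe calendar satisfies
\[
\int u\,dt\ge\frac{I_h}{\gamma\bar I}+\frac{c\Delta-C}{\sqrt{\bar I}},
\qquad
D(u)\ge\frac{S_0-S_h}{\gamma\bar I}+\frac{c\Delta-C}{\sqrt{\bar I}} .
\]
\end{prop}

\begin{proof}
We may assume that the budget is finite. By Assumption \ref{A1}, the entries of $b^\top e^{-Vt}$ are positive for $t>0$. Since $x(t+1)\ge e^{-V}x(t)$, there is a constant $K$ such that every scenario satisfies
\begin{equation}
\label{apriori}
N(t)\le C\,I(t+1)\le C\bar I,\qquad \omega\cdot x(t)\le K\bar I .
\end{equation}
Let $z$ be the solution of the linearized system
\[
\dot z=L(t)z,\qquad L(t):=\beta S_0(1-u(t))\,pb^\top-V,
\]
with $z(t)=\eta e^{r(t+\Delta)}\xi$ for $t\le0$. Set
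\[
Z(t):=\log\frac{\omega\cdot z(t)}{3K\bar I}.
\]
As $\omega$ is positive, $r-C_1u\le\dot Z\le r$ for some constant $C_1$. By Assumption \ref{A3}, the time $t_a:=-Z(0)/r$ is positive for $\bar I$ small, and
\begin{equation}
\label{Zbounds}
r(t-t_a)-C_1\int_0^tu\le Z(t)\le r(t-t_a),\qquad t\in\mathbb R .
\end{equation}

\medskip
\noindent\emph{Step 1: a safe calendar forces a slow growth.}
Let $k:=k_0\sqrt{\bar I}$, where the constant $k_0$ is chosen below, and take $\bar I$ so small that $k\le\min(1,r/2)$. We claim that
\begin{equation}
\label{barrier}
Z(t)\le k(t-t_a)\qquad\mbox{for all } t\le t_a+r\Delta/k .
\end{equation}
By \eqref{Zbounds}, this holds for $t\le t_a$. If the claim fails, there is a first time $t^*\in[t_a,t_a+r\Delta/k]$ at which equality holds. Then $Z(t^*)\in[0,r\Delta]$. Consider the scenario $\delta:=\Delta-Z(t^*)/r$ and the function $\tilde z:=e^{-Z(t^*)}z$. One has $x(-\delta)=\tilde z(-\delta)$, and so $x\le\tilde z$ by comparison. Moreover
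\[
\omega\cdot\tilde z(t)\le3K\bar I\,e^{-k(t^*-t)},\qquad t\le t^*,
\]
with equality at $t^*$. It follows that
\begin{equation}
\label{depletion}
S_0-S(t)\le C\,\frac{\bar I}k\,e^{-k(t^*-t)},\qquad t\in[-\delta,t^*].
\end{equation}

We show that this depletion is too small to keep the scenario safe. Let $\psi$ solve $\dot\psi=-L^\top\psi$ with $\psi(t^*)=\omega$. For $t\le t^*$, one has $\psi\ge0$ and $\psi\cdot\tilde z=3K\bar I$. With $g:=\beta(1-u)\,\psi\cdot p\ge0$, differentiating $\psi\cdot x$ gives
\begin{equation}
\label{loss}
3K\bar I-\omega\cdot x(t^*)=\int_{-\delta}^{t^*}(S_0-S)\,g\,I\,dt\le\int_{-\delta}^{t^*}(S_0-S)\,g\;b\cdot\tilde z\,dt .
\end{equation}
Fix $t'\le t^*-2$ and let $\zeta(t):=e^{-V(t-t')}\tilde z(t')$ for $t\ge t'$. Then $\frac d{dt}(\psi\cdot\zeta)=-S_0\,g\;b\cdot\zeta$, so
\[
S_0\int_{t'}^{t'+2}g\;b\cdot\zeta\,dt\le3K\bar I .
\]
On $[t'+1,t'+2]$, the positivity of $b^\top e^{-V(t-t')}$ gives $b\cdot\tilde z\le C|\tilde z(t')|\le C\,b\cdot\zeta$. Hence the integral of $g\;b\cdot\tilde z$ over any unit interval before $t^*$ is at most $C\bar I$. With \eqref{depletion} and \eqref{loss}, we obtain
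\[
3K\bar I-\omega\cdot x(t^*)\le C\,\frac{\bar I^{\,2}}k\sum_{j\ge0}e^{-kj}\le C\,\frac{\bar I^{\,2}}{k^2}=\frac C{k_0^2}\,\bar I,
\]
where $C$ does not depend on $k_0$. For $k_0$ large, this contradicts \eqref{apriori}, and \eqref{barrier} is proved.

\medskip
\noindent\emph{Step 2: part of the budget is spent before the latest outbreak matters.}
From now on, we consider the scenario $\delta=0$, for which $I\le C\bar Ie^{Z-r\Delta}$. For a large constant $C_2$, set $t_b:=t_a+(r\Delta-C_2)/k$ if $r\Delta\ge C_2$, and $t_b:=0$ otherwise. By \eqref{barrier},
\begin{equation}
\label{late}
I(t)\le\frac{\bar I}2\,e^{-k(t_b-t)},\qquad t\in[0,t_b).
\end{equation}
Comparing \eqref{Zbounds} and \eqref{barrier} at $t_b$, we get
\begin{equation}
\label{wasted}
q:=\int_0^{t_b}u\,dt\ge\frac r{2C_1}\,\frac{r\Delta-C_2}{k_0\sqrt{\bar I}}\,,
\end{equation}
an inequality that is trivial when $r\Delta<C_2$.

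\medskip
\noindent\emph{Step 3: the budget.}
The variable $S$ reaches $S_h$ at a finite time $t_h$. Otherwise, $\frac d{dt}\log N\ge-Cu$ would bound $N$ away from zero. By \eqref{apriori}, the same would be true of $I$ for $t\ge1$, which contradicts the second identity in \eqref{identities}. The first identity, with \eqref{apriori} and \eqref{late}, now gives
\[
I_h-C\bar I\le I_h+\eta-N(t_h)=\gamma\int_0^{t_h}uI\,dt\le\gamma\bar I\Big(\int u\,dt-\frac q2\Big).
\]
Together with \eqref{wasted}, this proves the first inequality.

\medskip
\noindent\emph{Step 4: the duration.}
Suppose that $u$ vanishes outside a bounded interval $[t_{in},t_{out}]\subset[0,+\infty)$. The function $N+\Phi(S,S_h)$ is constant before $t_{in}$ and after $t_{out}$, and $N\le C\bar I$. Thus $\Phi(S,S_h)\ge I_h-C\bar I$ on the whole of $[0,t_{in}]$, which gives $S(t_{in})\ge S_0-C\bar I$ by continuity. Also, either $t_{out}\ge t_h$ or $\Phi(S(t_{out}),S_h)\le N(t_h)$. In both cases $S(t_{out})\le S_h+C\sqrt{\bar I}$.

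Let $t_c:=\max(t_{in},t_b)$. Using \eqref{late} when $t_c=t_b$, we have $S(t_c)\ge S_0-C\sqrt{\bar I}$. Hence $t_c<t_{out}$ for $\bar I$ small, and the second identity in \eqref{identities} gives
\[
\gamma\bar I\,(t_{out}-t_c)\ge S_0-S_h-C\sqrt{\bar I}.
\]
Finally $t_c-t_{in}\ge q$, because $u\le1$. The second inequality follows from \eqref{wasted}.
\end{proof}

We can now state our main result.

\begin{theo}
\label{main}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, the following properties hold.
\begin{enumerate}[(i)]
\item For $\bar I$ small and every $\Delta\ge0$,
\[
c\Big(\frac1{\bar I}+\frac\Delta{\sqrt{\bar I}}\Big)\le Q^\star(\bar I,\Delta)\le D^\star(\bar I,\Delta)\le C\Big(\frac1{\bar I}+\frac\Delta{\sqrt{\bar I}}\Big).
\]
\item For every $\alpha>0$, there exists $\kappa>0$ such that, if $\bar I\le\kappa$ and $\Delta\sqrt{\bar I}\le\kappa$, some synchronizing strategy is $\bar I$-safe and satisfies
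\[
\int u\,dt\le(1+\alpha)\frac{I_h}{\gamma\bar I},\qquad D(u)\le(1+\alpha)\frac{S_0-S_h}{\gamma\bar I},\qquad \sup u\le1-\frac{S_h}{S_0}+\alpha .
\]
\item Let $\bar I\to0$, where $\Delta$ and $\eta$ may depend on $\bar I$. Each of the equivalences
\[
Q^\star(\bar I,\Delta)\sim\frac{I_h}{\gamma\bar I},\qquad D^\star(\bar I,\Delta)\sim\frac{S_0-S_h}{\gamma\bar I}
\]
holds if and only if $\Delta\sqrt{\bar I}\to0$.
\end{enumerate}
\end{theo}

\begin{proof}
(i) The lower bound follows from Proposition \ref{propLower}, and $Q^\star\le D^\star$ because $u\le1$. For the upper bound, take $v=\chi\sqrt{\bar I}$, where $\chi\in(0,1]$ is a constant to be chosen. In phase 3, use only the function $\sigma$ of Proposition \ref{propFocus}, so that $t_2=t_1+T/v$. Set
\[
\ell:=K_1(1+vT),\qquad\rho:=\frac{S_0v^2}\ell .
\]
At time $t_2$, every scenario satisfies $S_0v^2e^{-\ell}\le N\le S_0v^2$ and $S_0-S\le4v$. Hence
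\[
{\cal E}(t_2)\le S_0v^2+\rho\ell+Cv^2\le Cv^2 .
\]
By Lemma \ref{lemStart}, Proposition \ref{propFocus} and Lemma \ref{lemArc}, one has $I\le CN\le Cv^2$ at all times, with a constant independent of $\chi$. We fix $\chi$ small enough for the calendar to be $\bar I$-safe. Its duration is
\[
t_1-t_0+\frac Tv+\frac{S_0-S_h}\rho\le C\Big(\frac\Lambda v+\frac1{v^2}\Big)\le C\Big(\frac1{\bar I}+\frac\Delta{\sqrt{\bar I}}\Big).
\]

\medskip
(ii) Recall that $\gamma\theta=1$, and set
\[
\rho:=\frac{\gamma\bar I}{1+\alpha/2},\qquad\mbox{so that}\qquad\theta\rho=\frac{\bar I}{1+\alpha/2}.
\]
Let $\epsilon\in(0,1)$, to be chosen according to $\alpha$. Apply Lemma \ref{lemRicker} with $\ell=2K_1$ and some $B\ge\max(1,\gamma/S_0)$, and define $v$ by $S_0v^2B=\rho$. Then $v$ is a fixed multiple of $\sqrt{\bar I}$. For $\kappa$ small, it belongs to $[\bar I^{3/5},\bar I^{1/2}]$ and $vT\le1$.

In phase 3, we apply the function $\sigma$ of Proposition \ref{propFocus}, followed by that of Lemma \ref{lemRicker}. Thus $t_2=t_1+(T+T_*)/v$. At $\tau=T$, all scenarios lie in the compact set $\{0\le X\le4,\ -\ell\le Y\le0\}$. On $[T,T+T_*]$, the control is, up to a time shift, a bounded function that depends neither on $\bar I$ nor on $\Delta$. Take $M\ge10$ larger than its supremum norm and than the values of $X+1$ along the corresponding solutions of \eqref{limit}. By Gronwall's Lemma, the solutions of \eqref{perturbed} stay within $O(v)$ of those of \eqref{limit} on this interval. The strict inequalities of Lemma \ref{lemRicker} therefore hold in every scenario when $\kappa$ is small. They read
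\[
N\le\rho e^{\epsilon}\ \mbox{ on } [t_1,t_2],\qquad N(t_2)\ge\rho e^{-\epsilon},\qquad(S_0-S(t_2))^2\le\epsilon\rho .
\]
So ${\cal E}(t_2)\le C\epsilon\rho$, and Lemma \ref{lemArc} gives
\[
N\le\rho\big(1+C\sqrt\epsilon+C\sqrt\rho\big)^2,\qquad t\ge t_1,
\]
where $C$ does not depend on $\epsilon$.

By Lemmas \ref{lemStart} and \ref{lemArc}, one has $|m|\le C_\epsilon\sqrt{\bar I}$ for all $t\ge t_0$. Lemma \ref{lemProfile} then gives $|d|\le C_\epsilon\sqrt{\bar I}$ for all $t\ge t_1$. Choosing first $\epsilon$ and then $\kappa$ small enough, we obtain $I=\theta N(1+d)\le\bar I$ for $t\ge t_1$. Before $t_1$, one has $I\le C\bar I^{\,2}\le\bar I$. The calendar is thus $\bar I$-safe.

The length of phases 2 and 3 satisfies
\[
t_2-t_0\le C_\alpha\,\frac{\Delta+\log(1/\bar I)}{\sqrt{\bar I}}\le\frac\alpha2\,\frac{I_h}{\gamma\bar I}
\]
for $\kappa$ small. With \eqref{arccost} and $I_h\le S_0-S_h$, this gives the bounds on the budget and on the duration. Finally, $u\le1-S_h/S_0+Mv$, and $Mv\le\alpha$ for $\kappa$ small.

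\medskip
(iii) If $\Delta\sqrt{\bar I}\to0$, both equivalences follow from (ii) and Proposition \ref{propLower}. If $\Delta\sqrt{\bar I}\ge a>0$ along a subsequence, Proposition \ref{propLower} shows that $\bar IQ^\star$ and $\bar ID^\star$ exceed $I_h/\gamma$ and $(S_0-S_h)/\gamma$, respectively, by at least $ca-o(1)$.
\end{proof}

Let us return to the peak minimization problem \eqref{pb}.

\begin{coro}
\label{coro}
Under Assumptions \ref{A1} and \ref{A2}, there exists $c_0>0$ such that, for $Q\ge1/c_0$, $\Delta\le c_0Q$ and $\eta e^{r\Delta}\le Q^{-3}$,
\[
c\Big(\frac1Q+\frac{\Delta^2}{Q^2}\Big)\le P^\star(Q,\Delta)\le C\Big(\frac1Q+\frac{\Delta^2}{Q^2}\Big).
\]
When $Q\to+\infty$ under these conditions, one has $P^\star(Q,0)\sim I_h/(\gamma Q)$, and
\[
P^\star(Q,\Delta)\sim P^\star(Q,0)\quad\Longleftrightarrow\quad\Delta=o\big(\sqrt Q\big).
\]
The same statements hold when the constraint in \eqref{pb} is $D(u)\le Q$, with $S_0-S_h$ in place of $I_h$.
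\end{coro}

\begin{proof}
All the levels $\bar I$ used below are small and at least of order $1/Q$, so they satisfy Assumption \ref{A3} for $Q$ large. For $\bar I=a(1/Q+\Delta^2/Q^2)$ with $a>0$, one has
\[
Q\min\Big(\frac1{2a},\frac1{\sqrt{2a}}\Big)\le\frac1{\bar I}+\frac\Delta{\sqrt{\bar I}}\le Q\Big(\frac1a+\frac1{\sqrt a}\Big).
\]
By Theorem \ref{main}(i), $Q^\star(\bar I,\Delta)<Q$ when $a$ is a large constant, and $Q^\star(\bar I,\Delta)>Q$ when $a$ is a small one. This gives the two-sided bound.

Now take $\bar I=aI_h/(\gamma Q)$. If $\Delta=o(\sqrt Q)$, Theorem \ref{main}(iii) gives $Q^\star(\bar I,\Delta)\sim Q/a$ for every $a>0$, and so $P^\star(Q,\Delta)\sim I_h/(\gamma Q)$. This includes the case $\Delta=0$. If $\Delta/\sqrt Q$ is bounded away from zero along a subsequence, Proposition \ref{propLower} gives some $a>1$ such that $Q^\star(\bar I,\Delta)>Q$ for large $Q$ in this subsequence, and the equivalence fails. The proof for the duration is the same.
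\end{proof}

\begin{rem}
\label{remBounded}
For a fixed window $\Delta$, Proposition \ref{propFocus} is not needed in the proof of (ii). Define instead $t_0$ by $\eta e^{r(t_0+\Delta)}=S_0v^2$. The proof of Lemma \ref{lemStart} then gives $X(0)=O(v\log(1/\bar I))$ and $-r\Delta-C\le Y(0)\le0$. One can thus apply Lemma \ref{lemRicker} directly, with $\ell=r\Delta+C$ and with $B$ large enough to have $I\le Cv^2\le\bar I$ before $t_1$. With this variant, $N$ stays above a fixed fraction of $\bar I$ (depending on $\Delta$ and $\alpha$) during the whole intervention.
\end{rem}

\section{Illustration and discussion}
\label{secDisc}

The effect of synchronization can be computed in the limit system \eqref{limit}. With the scale $S_0v^2=\rho$, the singular arc becomes $\sigma(\tau)=\tau$, and the quantity
\[
e^Y-Y+\tfrac12(\tau-X)^2
\]
is conserved. A mistimed epidemic therefore oscillates around the plateau. Suppose that the arc starts with $X=0$ and with $Y$ in an interval of length $\ell$. The best position of this interval gives the same value of $e^Y-Y$ to its two ends. The worst peak is then $\ell/(1-e^{-\ell})$ times the level of the plateau.

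Take the SIR parameters used in \cite{MR}, namely $\beta=0.21$, $\gamma=0.07$ and $S_0\simeq1$, and an error of one week in either direction. Then $\ell=r\Delta=1.96$. In the limit $K\to+\infty$, each step of Lemma \ref{lemRicker} replaces $\ell$ by $\ell-1+e^{-\ell}$. Table \ref{table} shows that the plain NSN calendar loses a factor larger than $2$, and that a few steps remove almost all of this loss.

\begin{table}[ht!]
\begin{center}
\begin{tabular}{c|ccccc}
number of steps & $0$ & $1$ & $2$ & $3$ & $4$\\
\hline\hline
dispersion $\ell$ & $1.96$ & $1.10$ & $0.433$ & $0.082$ & $0.003$\\
worst peak / plateau & $2.28$ & $1.65$ & $1.23$ & $1.04$ & $1.002$
\end{tabular}
\caption{Limiting values for ideal steps and $\bar I\to0$ (these are not simulations at a finite budget)}
\label{table}
\end{center}
\end{table}

The threshold in Theorem \ref{main} has a simple interpretation. As long as some scenario may be about to reach the level $\bar I$, the mean growth rate must be kept of order $\sqrt{\bar I}$ at most, as \eqref{barrier} shows. Going through all the possible dates then takes a time of order $\Delta/\sqrt{\bar I}$. Proposition \ref{propFocus} shows that this price needs to be paid only once, because the scenarios can be merged in the same passage. It is negligible exactly when it is small compared to the time, of order $1/\bar I$, needed to reach herd immunity.

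The scenarios can also be read as isolated regions with the same parameters, reached by the disease at different dates. Theorem \ref{main} then says that, when $\Delta\sqrt{\bar I}\to0$, one common calendar is asymptotically as cheap for each region as its own optimal policy.

The scope of these results has several limits. They are asymptotic and our constants are large, so they do not contradict the simulations of \cite{Morris} for interventions of a few weeks. They show that the fragility observed there is not inherent in near-optimal interventions of long duration. The construction uses the exact values of the parameters and a finely tuned control. For growing windows, it also drives the prevalence to very low values, where extinction or imported cases would matter in a finite population. By Remark \ref{remBounded}, this can be avoided for a fixed window. Finally, when $\Delta$ is of order $\sqrt Q$ or larger, we have determined the order of the optimal peak but not its leading constant.

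\end{document}
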